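# The price of unknown measurement quality in estimation from relative measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ravazzi, Chan and Frasca studied estimation from relative measurements in a graph where each measurement has standard deviation $\alpha$ or, with probability $p$, $\beta=\kappa\alpha$. Their benchmark is Weighted Least Squares (WLS), which is told the quality of every measurement. This paper studies how far the best estimator can be from that benchmark. We fix $p\in(0,1/2)$ and consider the mean squared error for the difference between two terminal nodes.

For large $\kappa$, we construct networks with $\mathrm{polylog}\,\kappa$ edges on which unweighted least squares is asymptotically minimax, although its risk is at least $\kappa^2/\mathrm{polylog}\,\kappa$ times that of WLS. No network has a ratio above $\kappa^2$. The same conclusions hold for the error over all nodes, on graphs with $\kappa^2\,\mathrm{polylog}\,\kappa$ nodes.

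We then maximize the two-terminal ratio of minimax risk to WLS risk over $\kappa$ and over networks with at most $M$ edges. For series–parallel networks the maximum is $\exp(M^{\gamma+o(1)})$, where $\gamma=\log(\sqrt5-1)/\log(2\sqrt5-2)\approx0.234$. For arbitrary networks it is at most $\exp(M^{1/3+o(1)})$.

## I. Introduction

Measurements of unequal precision should receive unequal weights. When the precisions are unknown, the weights must be inferred from the data. For relative measurements in a graph, the only evidence comes from cycles, around which exact measurements would sum to zero. The topology therefore decides how much can be inferred.

Ravazzi, Chan and Frasca [1] modelled this situation by a mixture of two Gaussian distributions and proposed two Expectation-Maximization algorithms. In their experiments on random graphs, the typical errors are well below those of unweighted Least Squares (LS) and close to those of a WLS estimator that knows which measurements are reliable. They left the role of the topology open. We ask whether any estimator, with unlimited computation and exact knowledge of the mixture parameters, can stay close to WLS on every graph.

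*Our contribution.* We call the ratio between the minimax risk and the WLS risk, for the difference of two terminal nodes, the *price* of a network. LS already guarantees a price of at most $\kappa^2$, the ratio of the two variances. For every fixed $p\in(0,1/2)$ we prove the following.

- The bound $\kappa^2$ is attained up to logarithmic factors by networks of size polylogarithmic in $\kappa$. On them, no estimator asymptotically improves on LS.
- On series–parallel networks with $M$ edges, the largest price over all $\kappa$ is stretched exponential in $M$, and we find the exact exponent.
- On arbitrary networks the exponent is at most $1/3$. We do not determine it exactly.

*Organization of the paper.* Section II states the problem and reviews related work. Section III describes the construction, and Section IV an estimator that limits all such constructions. Section V combines the two, and Section VI concludes. The longer proofs are in the Appendix.

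*Notation.* Logarithms are natural unless a base is shown, and $\varphi_v$ is the density of $\mathcal N(0,v)$. The probability $p$ is fixed. Constants $C$, asymptotic notation and the meaning of "large" may depend on it. We set
$$\psi=\frac{\sqrt5-1}{2},\qquad \Gamma=\frac{\log 2}{\log(2\psi)}\approx3.271,\qquad \gamma=\frac1{1+\Gamma}.$$
A *network* is a connected graph with two distinct terminals $s,t$. It is *series–parallel* if it is obtained from single edges by series and parallel composition at the terminals. Parallel edges are allowed, but the graphs of Section III are simple.

## II. Estimation with unknown measurement quality

Consider a network with at most $M$ edges and incidence matrix $A$. As in [1], we observe
$$b=Ax+\eta,\qquad \eta_e=\sigma_eg_e,\qquad \sigma_e=(1-z_e)\alpha+z_e\beta ,$$
where the $g_e\sim\mathcal N(0,1)$ and the *labels* $z_e\sim\mathrm{Bernoulli}(p)$ are all independent. We write $\kappa=\beta/\alpha>1$ and $\lambda=\log\kappa$.

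An edge is *good* if $z_e=0$ and *bad* otherwise. The network *conducts* if a path of good edges joins $s$ to $t$. We denote by $q(p)$ the probability that it does not conduct.

### A. Weighted Least Squares and the minimax risk

We estimate $x_s-x_t$ in mean square. Let $r_z$ be the effective resistance between the terminals when edge $e$ has resistance $\sigma_e^2$. Let $r$ be the same quantity for unit resistances. The WLS and LS risks are [2]
$$R^{\rm wls}=\mathbb E\,r_z,\qquad R^{\rm ls}=\bar\sigma^2r,\qquad \bar\sigma^2=(1-p)\alpha^2+p\beta^2 .$$
Let $R^*$ be the minimax risk over all $x$, for estimators that know $A,\alpha,\beta,p$ but not $z$. The **price** is $\Pi=R^*/R^{\rm wls}$.

A *circulation* is an edge vector $c$ with $A^\top c=0$. Let $\mathcal F$ be the $\sigma$-field generated by the quantities $c^\top b=c^\top\eta$ over all circulations. Let $T$ be the signed sum of $\eta$ along a fixed $s$–$t$ path.

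In a finite-dimensional location model with a known noise density of finite variance, the best translation-equivariant estimator is minimax for every nonnegative quadratic loss [3], [4]. Here the error of an equivariant estimator is $T$ minus an $\mathcal F$-measurable variable, so
$$R^*=\mathbb E\operatorname{Var}(T\mid\mathcal F).\tag{1}$$
Given both $\mathcal F$ and $z$, the variable $T$ is Gaussian with variance $r_z$.

**Lemma 1 (Elementary bounds).** *We always have $r_z\ge\alpha^2/M$, and $r_z\ge\beta^2/M$ if the network does not conduct. Moreover,*
$$\frac{\max\{\alpha^2,\beta^2q(p)\}}{M}\le R^{\rm wls}\le M\big(\alpha^2+\beta^2q(p)\big),\tag{2}$$
*and $R^{\rm wls}\le R^*\le R^{\rm ls}\le\kappa^2R^{\rm wls}$.*

*Proof.* The effective conductance is at most the total conductance of any cut, and a network that does not conduct has a cut of bad edges. The effective resistance is at most the resistance of any path. These facts give the first claims and (2). The last chain follows from (1) and $r_z\ge\alpha^2r$. ∎

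### B. Relations with literature and an example

The closest lower bounds concern mean estimation with unknown variances [5]–[7] and its extension to regression with random design [8]. They hide a few accurate samples among many inaccurate ones, and give gaps to the oracle that are polynomial in the number of samples. The smallest component of our construction is a graph version of this idea.

For synchronization with outliers, Cramér–Rao bounds appear in [9] and recovery limits in [10]. The information-percolation bounds of [11], [12] show that estimation fails when an associated percolation does not connect the terminals. We need failure when the good edges connect them with overwhelming probability.

Our amplification of the gap uses the relay networks of Moore and Shannon [13], with the recursion chosen by Valiant [14]. The matching upper bound uses Boppana's inequality for read-once formulas [15]. The exponent $\Gamma$ comes from these works. Detecting outliers through cycle sums is also an established idea; see, for example, [16].

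**Example 1.** Join $s$ and $t$ by two parallel edges. By symmetry, the best equivariant estimator is the average, so $R^*=R^{\rm ls}=\bar\sigma^2/2$. As $\alpha\to0$ we have $R^{\rm wls}\to p^2\beta^2/2$, and hence $\Pi\to1/p$. The loss occurs when exactly one edge is good and the data cannot tell which.

## III. Networks that hide the labels

Example 1 has two candidates for the good path. Our aim is to create so many candidates that their measured values cannot be resolved even at scale $\alpha$.

Since the price is invariant under scaling, in this section and in Appendices A–C we assume
$$\beta^2-\alpha^2=1 .$$
For large $\kappa$ this gives $1\le\beta^2\le2$ and $\alpha\ge1/\kappa$. Set $h=\log\lambda$ and $\mu=4\psi^2$, so that $\mu^\Gamma=4$.

Let $D_0$ be a single edge. Let $D_{j+1}$ consist of two parallel branches, each made of two copies of $D_j$ in series. We write $D_j[G]$ for $D_j$ with every edge replaced by a copy of $G$. The construction has three steps.

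**Cell.** The cell $\mathcal C$ is a parallel composition of paths. Let $L_0$ and $L_1$ be the least integers with $(1-p)^{L_0}\le h^{-14}$ and $(1-p)^{L_1}\le\lambda^{-5}$. For $L=L_0,\dots,L_1$ in turn, add as many paths of length $L$ as possible while keeping the probability of conduction at most $\psi$.

**Block.** The block is $\mathcal B=D_{j_1}[\mathcal C]$, where $j_1$ is least with $\mu^{j_1}\ge50h^2$.

**Hiding network.** The hiding network is $\mathcal H=D_{j_2}[\mathcal B]$, where $j_2$ is least with $\mu^{j_2}\ge1050\lambda$.

For a network $G$, let $f$ be the conditional density of $T$ given $\mathcal F$. Define the score and the Fisher information by
$$\rho=f'(T)/f(T),\qquad I(G)=\mathbb E\rho^2 .$$
We write $G|\Omega$ for the model conditioned on an event $\Omega$ that depends only on the labels.

**Proposition 2 (Hidden conduction).** *For large $\kappa$, the network $\mathcal H$ has $O(\lambda^\Gamma h^{22})$ edges and conducts with probability $\psi+O(1/\lambda)$. There is an event $\Omega$, determined by its labels, such that*
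$$\mathbb P(\Omega)\ge1-\psi/2-O(1/\lambda),\qquad I(\mathcal H|\Omega)\le\lambda^{13}.$$

Thus, in at least about half of the cases where $\mathcal H$ conducts, the data carry only polylogarithmic information. Composing copies of $\mathcal H$ gives our first main result.

**Theorem 3 (LS can be asymptotically minimax).** *Fix $p\in(0,1/2)$. For every large $\kappa$ there is a series–parallel network with at most $(\log\kappa)^{20}$ edges such that, as $\kappa\to\infty$,*
$$R^*=(1-o(1))R^{\rm ls},\qquad R^*\ge\frac{\kappa^2}{(\log\kappa)^{25}}\,R^{\rm wls}.$$

The criterion used in [1] is the squared error over all nodes, divided by $\|x\|^2$, with $x$ centered. The divisor is the same for all estimators, so we consider the risk $\mathbb E\|\hat x-x\|^2$.

**Corollary 4 (Total error).** *Fix $p\in(0,1/2)$. For every large $\kappa$ there is a graph with at most $\kappa^2(\log\kappa)^{62}$ nodes on which the minimax value of $\mathbb E\|\hat x-x\|^2$ over centered $x$ is $1-o(1)$ times the risk of LS, and at least $\kappa^2/(\log\kappa)^{26}$ times the risk of WLS.*

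The proofs are in Appendices B and C. The logarithmic powers have not been optimized.

## IV. An estimator based on short cycles

We now show that good paths can be hidden only if they are fragile.

A *signed cycle* is the $\{0,\pm1\}$ circulation along a simple cycle. An edge set $U$ is *$\tau$-consistent* if $|c^\top b|\le\tau$ for every signed cycle $c$ in $U$. It is *$\ell$-built* if it is the union of a sequence of cycles, each having at most $\ell$ edges outside the preceding ones. The empty set is $\ell$-built.

> **Algorithm 1.** *Data:* $(b,A)$. *Parameters:* $\alpha,\beta,p$.
>
> 1. Set $u=M\log(3/p^2)$, $\tau=\alpha u$ and $\ell=\lfloor\lambda/(9\log(2M+1))\rfloor$.
> 2. Search for a $\tau$-consistent, $\ell$-built set containing four edge-disjoint $s$–$t$ paths.
> 3. If one exists, return the signed sum of $b$ along one of these paths. Otherwise return the sum along a fixed $s$–$t$ path.

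The search is exhaustive, and we make no claim of efficiency.

**Theorem 5 (Comparison at a larger outlier rate).** *Fix $p\in(0,1/2)$. Let $M$ be large, $\lambda\ge240\log^2M$ and $\varepsilon=60(\log^2M)/\lambda$. On every network with at most $M$ edges and for every $x$, Algorithm 1 has risk at most*
$$CM^5\big(\alpha^2+\beta^2q(p+\varepsilon)\big).$$

The proof is in Appendix D. By (2), the minimax risk at outlier rate $p$ is then at most $CM^6$ times the WLS risk at rate $p+\varepsilon$.

## V. The worst-case price

Let $\Pi_{\rm all}(M)$ be the supremum of the price over all $\kappa>1$ and all networks with at most $M$ edges. Let $\Pi_{\rm sp}(M)$ be the same supremum over series–parallel networks.

**Theorem 6 (Worst-case price).** *Fix $p\in(0,1/2)$. For large $M$,*
$$\frac{M^\gamma}{2\log^6M}\le\log\Pi_{\rm sp}(M)\le CM^\gamma\log^2M,$$
*and*
$$\log\Pi_{\rm sp}(M)\le\log\Pi_{\rm all}(M)\le CM^{1/3}\log^{4/3}M .$$

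The lower bound is proved in Appendix C and the upper bounds in Appendix E.

**Remark 1 (Where the large prices occur).** If $\kappa$ is polynomial in $M$, then so is the price, by Lemma 1. If $\lambda\ge M\log^2M$, then $q(p+\varepsilon)\le(1+\varepsilon/p)^Mq(p)=O(q(p))$, and Theorem 5 gives $\Pi=O(M^6)$. The stretched exponential therefore appears neither at fixed noise parameters nor in the limit $\alpha\to0$ on a fixed graph. Our networks are tuned to both $p$ and $\kappa$, and they do not contradict the experiments on random graphs in [1].

## VI. Concluding remarks

Over arbitrary graphs, no estimator for the model of [1] can improve the ratio $\kappa^2$ guaranteed by LS by more than logarithmic factors. For a pair of terminals, no ratio polynomial in the network size can be guaranteed uniformly in $\kappa$.

Three questions remain open. The first is the exponent for arbitrary networks, which Theorem 6 places between $\gamma$ and $1/3$. The second is whether the logarithmic loss in Theorem 3 can be removed. The third concerns the total error on $N$ nodes: Corollary 4 gives a ratio of $N/\mathrm{polylog}\,N$, and we do not know whether this is close to the maximum.

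## Appendix

### A. Properties of the conditional law

Here the labels may have any distribution, but the parts of a composition are assumed independent. The density $f$ is always a finite Gaussian mixture.

In a series composition, $T=T_1+T_2$ and $\mathcal F=\mathcal F_1\vee\mathcal F_2$. In a parallel composition, we may take $T=T_1$, and $\mathcal F$ is generated by $\mathcal F_1$, $\mathcal F_2$ and $T_2-T_1$.

**Lemma 7 (Fisher information).**

1. *For every label event $\Omega$ of positive probability, $R^*\ge\mathbb P(\Omega)/I(G|\Omega)$.*
2. *Revealing information about the labels cannot decrease $\mathbb E\rho^2$ or $\mathbb E\rho^4$. In particular, $I\le\mathbb E\,r_z^{-1}$ and $\mathbb E\rho^4\le3\,\mathbb E\,r_z^{-2}$.*
3. *In series, $I\le\min\{I_1,I_2\}$. In parallel, $I=I_1+I_2$.*

*Proof.* Integration by parts gives $\mathbb E[(T-\mathbb E[T|\mathcal F])\rho]=-1$. Item 1 follows by revealing $1_\Omega$ in (1) and applying Cauchy–Schwarz on $\Omega$.

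If $\rho'$ is the score after more information is revealed, then $\rho=\mathbb E[\rho'\mid T,\mathcal F]$. Jensen's inequality gives item 2, because the score given $z$ is $\mathcal N(0,1/r_z)$. Revealing all the noise of one part gives the series bound in the same way.

In parallel, $f(y)\propto f_1(y)f_2(y+T_2-T_1)$. Hence $\rho=\rho_1+\rho_2$, a sum of independent centered variables. ∎

To control the fine structure of $f$, we add an independent measurement of precision $J>0$. With $g\sim\mathcal N(0,1)$, define
$$\Phi_J(G;\xi)=\mathbb E\Big|\mathbb E\big[e^{i\xi T}\mid\mathcal F,\ T+g/\sqrt J\big]\Big|=\mathbb E\int\Big|\int e^{i\xi y}\varphi_{1/J}(y-w)f(y)\,dy\Big|\,dw .$$
By Jensen's inequality, revealing information cannot decrease this quantity. In particular, it is nondecreasing in $J$, and $\mathbb E|\hat f(\xi)|\le\Phi_J\le1$, where $\hat f$ is the characteristic function of $f$.

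In $D_j[G]$, the *state* of a copy of $G$ records whether it conducts. When $D_j[G]$ conducts, a copy is *pivotal* if every good $s$–$t$ path crosses it.

**Lemma 8 (Composition).**

1. *For $J\ge1$, $\ \Phi_J(G;\xi)\le\sqrt J\ \mathbb E_g\Phi_1(G;\xi+g\sqrt{J-1})$.*
2. *Suppose $D_j[G]$ has $M$ edges. Let $\omega$ specify the states of all copies, in such a way that $D_j[G]$ conducts with $Z$ pivotal copies. Then*
$$\Phi_J(D_j[G]\,|\,\omega;\xi)\le\Phi_{2^j(J+M)}(G\,|\,\text{conducts};\xi)^Z .$$

*Proof.* For item 1, insert the identity $\varphi_{1/J}(v)=\sqrt J\,\varphi_1(v)\,\mathbb E\,e^{ivg\sqrt{J-1}}$ into the integral.

For item 2 we need two observations. In series, the extra measurement is the sum of independent measurements of $T_1$ and $T_2$ of precision $2J$. Revealing both gives
$$\Phi_J\le\Phi_{2J}(G_1)\,\Phi_{2J}(G_2).$$
In parallel, suppose $G_2$ has $M_2$ edges and surely does not conduct. Given its labels and $\mathcal F_2$, the variable $T_2$ is Gaussian with known mean and variance at least $1/M_2$. It therefore supplies one more measurement of $T_1$, of precision at most $M_2$, and
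$$\Phi_J\le\Phi_{J+M_2}(G_1).$$

We now use induction on $j$. The case $j=0$ is monotonicity in $J$. For $j\geq1$, if both branches conduct, then $Z=0$ and there is nothing to prove. Otherwise the two observations bound $\Phi_J$ by the product of $\Phi_{2J+M}$ over the two halves of the conducting branch. Their pivotal counts add up to $Z$, and $2^{j-1}(2J+M+M/4)\le2^j(J+M)$. ∎

### B. Proof of Proposition 2: hidden conduction

**Lemma 9 (Pivotal edges).** *If the edges of $D_j$ conduct independently with probability $\psi$, then $D_j$ conducts with probability $\psi$. Given that it conducts, it has at least $\mu^j/50$ pivotal edges with probability at least $1/2$.*

*Proof.* Since $\psi^2=1-\psi$, we have $1-(1-\psi^2)^2=\psi$. This proves the first claim.

Let $Z_j$ be the pivotal count given conduction. Given that $D_{j+1}$ conducts, exactly one branch conducts with probability $2\psi^2=\mu/2$. In that case $Z_{j+1}$ is the sum of two independent copies of $Z_j$. Otherwise it is zero.

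Thus $\mathbb EZ_j=\mu^j$, and $m_j=\mathbb EZ_j^2/\mu^{2j}$ satisfies $m_0=1$ and $m_{j+1}=(m_j+1)/\mu$. It follows that $m_j\le1/(\mu-1)<1.9$. The Paley–Zygmund inequality gives $\mathbb P(Z_j\ge\mu^j/50)\ge0.98^2/1.9>1/2$. ∎

We next record the sizes in the construction. A path of length $L$ contributes $a_L=-\log(1-(1-p)^L)$ to $-\log\mathbb P(\mathcal C\text{ does not conduct})$. For large $\kappa$ and $L\ge L_0$ we have $a_L<2a_{L+1}$. The greedy rule therefore uses $O(h^{14})$ paths of length $L_0$ and at most one path of each larger length, and it leaves a remainder below $a_{L_1}$.

Since $L_1=O(h)$, the cell has $O(h^{15})$ edges. It conducts with probability $\psi_0=\psi-O(\lambda^{-5})$. The edge counts of $\mathcal B$ and $\mathcal H$ satisfy
$$2^{j_1}(1+M_{\mathcal B})=O(h^{25}),\qquad M_{\mathcal H}=O(\lambda^\Gamma h^{22}),\qquad 2^{j_2}(1+M_{\mathcal H})\le\lambda^5. \tag{3}$$
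There are fewer than $\lambda^4$ cells in $\mathcal H$. Their states are therefore within total variation distance $O(1/\lambda)$ of independent Bernoulli$(\psi)$ variables, and Lemma 9 applies up to this error.

**Lemma 10 (One cell).** *For large $\kappa$, $\ 3\le J=O(h^{25})$ and $|\xi|\ge\lambda$,*
$$\Phi_J(\mathcal C\,|\,\text{conducts};\xi)\le3/4.$$

*Proof.* Let the $k$ paths conduct with probabilities $\delta_a\le h^{-14}$. The probability that exactly one conducts is
$$(1-\psi_0)\sum_a\frac{\delta_a}{1-\delta_a}\ge(1-\psi_0)\log\frac1{1-\psi_0}>\frac13>\frac{\psi_0}2 .$$
It therefore suffices to prove that $\Phi_J=o(1)$ conditionally on this event. Let $\iota$ be the conducting path. Its conditional law satisfies $\pi_a=\mathbb P(\iota=a)\le3h^{-14}$.

*Revealing information.* For $a\ne\iota$, let $v_a$ be the number of bad edges on path $a$. Draw a dummy value $v_\iota$ from the law of that number on path $\iota$, conditioned to be positive. Then $v=(v_a)$ is independent of $\iota$, and $1\le v_a\le L_1$.

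Write each $\eta_e$ as an $\mathcal N(0,\alpha^2)$ variable plus, on bad edges, an independent $\mathcal N(0,1)$ variable. Reveal $v$ and all the first components. With $\theta=g/\sqrt J$, the remaining data are equivalent to
$$y_\iota=\theta,\qquad y_a=\theta+\sqrt{v_a}\,g_a\quad(a\ne\iota),$$
where the $g_a$ are independent standard Gaussians. Since $T+\theta$ is observed, we must bound $\mathbb E|\mathbb E[e^{i\xi\theta}\mid y]|$ for each fixed $v$.

*Change of measure.* Consider the reference model in which $y_a=\theta+\sqrt{v_a}g_a$ for every $a$. Let $Q$ be its density for $y$. Its posterior for $\theta$ is $\mathcal N(m(y),1/K)$, where $m$ is linear and
$$K=J+\sum_a v_a^{-1}\in[3,J+k].$$
Bayes' formula reads
$$\varphi_{1/J}(\theta)\prod_a\varphi_{v_a}(y_a-\theta)=Q(y)\,\varphi_{1/K}(\theta-m(y)).$$
Evaluating it at $\theta=y_a$ shows that the true density of $y$ given $\iota=a$ is $Q(y)w_a$, where
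$$w_a=\sqrt{Kv_a}\,e^{-Kd_a^2/2},\qquad d_a=y_a-m(y).$$
The quantity to be bounded is thus $\mathbb E_Q\big|\sum_a\pi_aw_ae^{i\xi d_a}\big|$.

*Second moment.* Since $\mathbb E_Qw_a=1$, we have $\mathbb E_Qw_a^2\le\sqrt{KL_1}$.

In the reference model, $\theta-m(y)$ is independent of $y$. Hence $d$ is centered Gaussian with covariance $\operatorname{diag}(v)-\mathbf 1\mathbf 1^\top/K$. For $a\ne a'$, let $\Sigma$ be the covariance of $(d_a,d_{a'})$, and put
$$B=\mathrm{Id}+K\Sigma=\begin{pmatrix}Kv_a&-1\\-1&Kv_{a'}\end{pmatrix}\succeq2\,\mathrm{Id}.$$
Then $\Sigma B^{-1}=(\mathrm{Id}-B^{-1})/K\succeq\mathrm{Id}/(2K)$. With $\zeta=(\xi,-\xi)^\top$, Gaussian integration gives
$$\mathbb E_Q\big[w_aw_{a'}e^{i\xi(d_a-d_{a'})}\big]=\frac{K\sqrt{v_av_{a'}}}{\sqrt{\det B}}\,e^{-\zeta^\top\Sigma B^{-1}\zeta/2}\le2e^{-\xi^2/(2K)}.$$
Consequently
$$\mathbb E_Q\Big|\sum_a\pi_aw_ae^{i\xi d_a}\Big|^2\le3h^{-14}\sqrt{KL_1}+2e^{-\xi^2/(2K)}.$$
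This is $o(1)$, because $K=O(h^{25})$, $L_1=O(h)$ and $|\xi|\ge e^h$. ∎

**Lemma 11 (One block).** *For large $\kappa$ and $|\xi|\ge\lambda^3$,*
$$\Phi_{\lambda^5}(\mathcal B\,|\,\text{conducts};\xi)\le3/4.$$

*Proof.* Reveal the states $\omega$ of the cells. By Lemma 9, at least $h^2$ cells are pivotal with conditional probability at least $1/2-o(1)$. For such $\omega$, Lemmas 8(2) and 10, together with (3), give
$$\Phi_1(\mathcal B|\omega;\xi')\le(3/4)^{h^2}\qquad\text{for }|\xi'|\ge\lambda .$$
Lemma 8(1) then yields, for $|\xi|\ge\lambda^3$,
$$\Phi_{\lambda^5}(\mathcal B|\omega;\xi)\le\lambda^{5/2}\Big((3/4)^{h^2}+\mathbb P\big(|g|\ge\sqrt\lambda/2\big)\Big)=o(1).$$
For the other $\omega$ we use the bound $1$. ∎

*Proof of Proposition 2.* Let $\Omega$ be the event that $\mathcal H$ either does not conduct or has at least $21\lambda$ pivotal blocks. The claims on size and probability follow from (3) and Lemma 9.

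By Lemma 7(2), it suffices to bound $I(\mathcal H|\omega)$ for every assignment $\omega$ of block states in $\Omega$. Write $M=M_{\mathcal H}\le\lambda^{3.3}$. If $\mathcal H$ does not conduct, then $I(\mathcal H|\omega)\le M$ by Lemma 1.

Otherwise, Lemmas 8(2) and 11, together with (3), give
$$\mathbb E|\hat f(\xi)|\le(3/4)^{21\lambda}\le\kappa^{-6}\qquad\text{for }|\xi|\ge\lambda^3.$$
Every Gaussian component of $f$ has variance at least $\alpha^2/M$, so we also have $|\hat f(\xi)|\le e^{-\xi^2/(2M\kappa^2)}$. Taking the geometric mean of the two bounds,
$$\int\xi^2\,\mathbb E|\hat f(\xi)|\,d\xi\le\lambda^9+\kappa^{-3}\int\xi^2e^{-\xi^2/(4M\kappa^2)}d\xi=\lambda^9+O(M^{3/2}).$$
Fourier inversion gives $\mathbb E\sup|f''|=O(\lambda^9)$.

By Taylor's formula, a nonnegative function on $\mathbb R$ satisfies $f'^2\le2f\sup|f''|$. Hence
$$\mathbb E\big[\rho^2;\,|T|\le\lambda^3\big]=\mathbb E\int_{-\lambda^3}^{\lambda^3}\frac{f'^2}{f}=O(\lambda^{12}).$$
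Finally, $\mathbb E\rho^4\le3M^2\kappa^4$, and
$$\mathbb P(|T|>\lambda^3)\le2e^{-\lambda^6/(4M)}\le2e^{-\lambda^2}.$$
By Cauchy–Schwarz, the event $|T|>\lambda^3$ contributes $o(1)$ to $\mathbb E\rho^2$. ∎

### C. Proofs of the lower bounds

*Proof of Theorem 3.* Let $n=\lceil2\log_2\lambda\rceil$ and $m=\lceil3\lambda\psi^{-n}\rceil=O(\lambda^{2.39})$. Let $G_0$ consist of $m$ parallel branches, each a series of $n$ copies of $\mathcal H$. It has at most $\lambda^6$ edges. Obtain $G$ by adding in parallel $k=\lceil\lambda^{18}\rceil$ paths of length $L=\lceil\lambda\rceil$. Then $G$ has at most $\lambda^{20}$ edges.

Each branch conducts with probability $(1+o(1))\psi^n$. Thus $G_0$ fails to conduct with probability at most $e^{-(3-o(1))\lambda}\le\kappa^{-2}$. Adding edges cannot increase resistance, so (2) gives
$$R^{\rm wls}(G)\le2\lambda^6\alpha^2 .$$

Let $\Omega'$ be the event that both of the following hold:

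- Every branch contains a copy of $\mathcal H$ for which $\Omega$ holds.
- Every added path has resistance at least $(1-\lambda^{-1/3})L\bar\sigma^2$.

The first condition fails with probability at most $(1+o(1))\,m(\psi/2)^n=O(1/\lambda)$. The second fails with probability $o(1)$, by Hoeffding's inequality and a union bound.

Conditioning on $\Omega'$ leaves the parallel parts independent. In each branch, reveal which copies satisfy $\Omega$. The series bound of Lemma 7 then shows that the branch has information at most $\lambda^{13}$. Summing over the parallel parts,
$$I(G|\Omega')\le m\lambda^{13}+(1+o(1))\frac{k}{L\bar\sigma^2}=(1+o(1))\frac{k}{L\bar\sigma^2}.$$
Hence $R^*\ge(1-o(1))\bar\sigma^2L/k$, whereas $R^*\le R^{\rm ls}\le\bar\sigma^2L/k$. Both claims follow, since $\bar\sigma^2\ge p\beta^2$ and $L/k\sim\lambda^{-17}$. ∎

*Proof of Corollary 4.* Let $G$ be the network above, with $M$ edges. Put $n=\lceil\lambda M^2\kappa^2\rceil$ copies in series. The resulting graph has $N\le\kappa^2\lambda^{62}$ nodes. Assign each node to the first copy that contains it.

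For a centered vector $d$ we have $\|d\|^2=N^{-1}\sum_{v<w}(d_v-d_w)^2$. Each of the three total risks is therefore $N^{-1}$ times the sum of the corresponding pairwise risks. For the minimax risk, this uses the theorem quoted before (1).

All three pairwise risks are additive in series. For nodes in copies $i$ and $j$, each equals
$$(|i-j|-1)_+R+O(M\beta^2),$$
where $R\ge\alpha^2/M$ is the corresponding risk of $G$. The coefficients $(|i-j|-1)_+$ have average of order $n$. The error terms therefore have relative total size $O(M^2\kappa^2/n)=o(1)$, and the ratios of Theorem 3 are preserved up to factors $1+o(1)$. ∎

*Proof of the lower bound in Theorem 6.* Choose $\lambda=M^\gamma/\log^6M$, and put $m=\lceil\lambda\rceil$ copies of $\mathcal H$ in parallel. The number of edges is $O(\lambda^{1+\Gamma}h^{22})$, which is at most $M$ because $6(1+\Gamma)>22$.

We have $1-\psi/2>0.69$ and $1-\psi<0.39$. Apply Lemma 7 to the event that $\Omega$ holds in all copies, and apply (2). This gives
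$$R^*\ge\frac{0.69^m}{m\lambda^{13}},\qquad R^{\rm wls}\le2M\big(e^{-2\lambda}+0.39^m\big)\le4M\cdot0.39^m .$$
Since $\log(0.69/0.39)>1/2$, we obtain $\log\Pi\ge\lambda/2$ for large $M$. ∎

### D. Proof of Theorem 5: analysis of Algorithm 1

Let $S$ be the set of good edges, and let $S^*$ be a maximal $\ell$-built subset of $S$, chosen by a fixed rule. We consider three events.

- $B_0$: $\ \sum_e|g_e|>u$.
- $B_1$: there are three linearly independent $\{0,\pm1\}$ vectors $v_1,v_2,v_3$, each supported on at most $3\ell$ bad edges, with $|v_j^\top\eta|\le2\tau$.
- $B_2$: $\ S^*$ does not contain four edge-disjoint $s$–$t$ paths.

**Lemma 12 (Accuracy).** *Outside $B_0\cup B_1\cup B_2$, the error of Algorithm 1 is at most $(M+1)\tau$.*

*Proof.* Outside $B_0$, the total absolute noise on good edges is at most $\tau$. Thus $S^*$ is $\tau$-consistent, and Step 2 finds some set $U$.

Define the *rank* of an edge set as the dimension of the space obtained by restricting its circulations to the bad edges. We claim that $U$ has rank at most $2$.

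Let $U_1\subseteq U_2\subseteq\cdots$ be the partial unions of the cycles that build $U$. A cycle that brings a new bad edge increases the rank. If some $U_j$ had rank at least $3$, the first such set would therefore contain at most $3\ell$ bad edges. Signed cycles span its circulations, so three of them would have independent restrictions $v_1,v_2,v_3$. By consistency and the bound on the good noise, these would witness $B_1$. This proves the claim.

If each of the four disjoint paths in $U$ contained a bad edge, their differences would give rank at least $3$. Hence one of them is good, and its error is at most $\tau$. The returned path differs from it by a sum of at most $M$ signed cycles of $U$. ∎

**Lemma 13 (Failure probabilities).** *We have*
$$\mathbb P(B_0)\le p^{2M},\qquad \mathbb P(B_1)\le8u^3\kappa^{-2},\qquad \mathbb P(B_2)\le2(1+M/p)^3q(p+\varepsilon).$$

*Proof.* The first bound follows from $\mathbb Ee^{|g|}<3$ and Markov's inequality.

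For $B_1$, condition on the labels. There are at most $(2M+1)^{9\ell}\le\kappa$ triples. The Gram determinant of each triple is a positive integer, so the three variables $v_j^\top\eta$ have joint density at most $(2\pi\beta^2)^{-3/2}$. Each triple thus contributes at most $(2u/\kappa)^3$.

For $B_2$, contract the edges of $S^*$ in the graph of good edges. The quotient has no cycle of length at most $\ell$, counting loops. Indeed, such a cycle would lift to a cycle that extends $S^*$. Any two vertices of the quotient are therefore joined by at most one path of length $\lfloor\ell/2\rfloor$. So there are at most $(M+1)^2$ such paths, and every cycle contains one.

Now turn each good edge bad independently with probability $\varepsilon$. The new labels are independent Bernoulli$(p')$ variables, with $p\le p'\le p+\varepsilon$. For large $M$ we have $\lfloor\ell/2\rfloor\ge\lambda/(20\log M)$. Given $S$, a cycle of the quotient therefore survives with probability at most
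$$(M+1)^2e^{-\varepsilon\lfloor\ell/2\rfloor}\le(M+1)^2M^{-3}\le1/2 .$$

Suppose that no cycle of the quotient survives. The difference of two surviving edge-disjoint $s$–$t$ paths induces a circulation on a forest, and this circulation must vanish. Both paths therefore lie in $S^*$. It follows that
$$\mathbb P(B_2)\le2\,\mathbb P_{p'}(\text{there are no four edge-disjoint good }s\text{–}t\text{ paths}).$$

By Menger's theorem, every configuration in the last event stops conducting when at most three suitable edges are turned bad. Turning one edge bad multiplies the probability of a configuration by at least $p$. The event therefore has probability at most
$$q(p')\sum_{j\le3}\binom Mjp^{-j}\le(1+M/p)^3q(p+\varepsilon).\qquad∎$$

*Proof of Theorem 5.* The error is always at most $\beta\sum_e|g_e|$. By Cauchy–Schwarz, the event $B_0$ contributes at most $\sqrt3M^2\beta^2p^M$ to the risk, and $p^M\le q(p+\varepsilon)$. Its complement contributes at most
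$$(M+1)^2\tau^2+\beta^2u^2\big(\mathbb P(B_1)+\mathbb P(B_2)\big).$$
Since $u=O(M)$, Lemma 13 gives the result. ∎

### E. Proof of the upper bounds in Theorem 6

If $\lambda<240\log^2M$, both bounds follow from $\Pi\le\kappa^2$. Otherwise $\varepsilon\le1/4$. Put $\bar q=\max\{\kappa^{-2},q(p)\}$. Theorem 5 and (2) give
$$\Pi\le CM^6\big(1+q(p+\varepsilon)/\bar q\big).\tag{4}$$

*Series–parallel networks.* Conduction is a monotone read-once formula in the variables $1-z_e$, that is, an AND/OR formula in which each variable occurs once. We use the following result.

**Theorem 14 (Boppana [15]).** *Consider a monotone read-once formula with at most $k$ variables. Let $a(y)$ be the probability that it equals $1$ when the inputs are independent Bernoulli$(y)$. Then, for $0<y<1$,*
$$a'(y)\le k^{1/\Gamma}\,\frac{H(a(y))}{H(y)},$$
*where $H$ is the binary entropy function.*

By the symmetry of $H$, the same inequality holds for $q(p)=1-a(1-p)$.

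**Lemma 15 (Change of outlier rate).** *Let $3\le k\le M$ be an integer, and set*
$$H_0=\min_{[p,3/4]}H,\qquad \theta=\varepsilon k^{1/\Gamma}/H_0,\qquad \vartheta=e^{-\theta}.$$
*Every monotone read-once formula with at most $M$ variables satisfies*
$$q(p+\varepsilon)\le(2e)^{3M/k}q(p)^\vartheta .$$

*Proof.* Let $c(m)\ge1$ be the best constant in $q(p+\varepsilon)\le c(m)q(p)^\vartheta$ over formulas with at most $m$ variables, including constant ones.

For a nonconstant formula with at most $k$ variables, Theorem 14 and $H(q)\le q\log(e/q)$ give
$$\frac{d}{dp}\log\log\frac eq\ge-\frac{k^{1/\Gamma}}{H_0}$$
on the relevant interval. Integrating shows that $c(k)\le e$.

A formula $F$ with $m>k$ variables has a subformula $F'$ with $m_1\in[m/3,2m/3]$ variables. This is the standard splitting of [17]: descend into the larger child until the size is at most $2m/3$. By monotonicity,
$$\{F=0\}=\{F|_{F'=1}=0\}\ \cup\ \big(\{F|_{F'=0}=0\}\cap\{F'=0\}\big).$$
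Both restrictions are read-once formulas with at most $m-m_1$ variables, and the intersected events are independent. Each of the two events in the union has probability at most $q(p)$ at rate $p$. Hence
$$q(p+\varepsilon)\le c(m-m_1)\big(1+c(m_1)\big)q(p)^\vartheta\le2\,c(m_1)\,c(m-m_1)\,q(p)^\vartheta .$$
Induction gives $2c(m)\le(2e)^{3m/k}$ for all $m\ge k/3$. ∎

Since $1-\vartheta\le\theta$ and $\kappa^{-2}\le\bar q\le1$, we have $q(p)^\vartheta\le\bar q\,e^{2\theta\lambda}$. Recall that $\varepsilon\lambda=60\log^2M$. Then (4) and Lemma 15 give
$$\log\Pi\le C\big(\log M+M/k+k^{1/\Gamma}\log^2M\big).$$
The choice $k=\lceil M^{1-\gamma}\rceil$ proves the bound, because $(1-\gamma)/\Gamma=\gamma$.

*Arbitrary networks.* Put $\lambda_0=M^{1/3}\log^{4/3}M$. If $\lambda\le\lambda_0$, then $\log\Pi\le2\lambda_0$. Otherwise set $\theta=\lambda_0/\lambda<1$.

The likelihood ratio between the label laws at $p+\varepsilon$ and at $p$ is
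$$\Lambda=\prod_e\Big(1+\frac{\varepsilon(z_e-p)}{p(1-p)}\Big).$$
By $1+y\le e^y$ and Hoeffding's lemma, $\mathbb E_p\Lambda^{1/\theta}\le\exp(CM\varepsilon^2/\theta^2)$. Hölder's inequality then gives
$$q(p+\varepsilon)\le q(p)^{1-\theta}\big(\mathbb E_p\Lambda^{1/\theta}\big)^\theta\le\bar q\exp\Big(2\lambda_0+\frac{CM\log^4M}{\lambda\lambda_0}\Big)\le\bar q\,e^{C\lambda_0}.$$
Substituting into (4) completes the proof. ∎
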